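# How Much Can Weights Improve the Hopfield Model? The Capacity under Optimal Pattern Weights

Claude

*Autonomous unpublished manuscript*

### Abstract

We determine the error-free storage capacity of the Hopfield model when the weight of each pattern in the Hebb matrix is chosen optimally. A network of $N$ neurons is shown $K$ random patterns that it must store and $D$ unrelated random patterns that it need not store. We prove that the capacity has a sharp threshold at
$$K=\frac{N}{2\ln\big(N^2/(N+D)\big)},$$
for $D$ ranging from zero to almost $N^2$. Below the threshold, suitable nonnegative weights can be found in polynomial time. Above it, no real weights succeed. Thus weights alone double the classical capacity, and unrelated patterns raise it by an unbounded factor. We also find the exact price of the improvement. If the stored patterns have equal weights and the others may have weights of either sign, then $e=2.718\ldots$ unrelated patterns are asymptotically necessary and sufficient for each bit that the standard model gets wrong.

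## Introduction

A Hopfield network [1] keeps binary patterns $x^1,\dots,x^M\in\{\pm1\}^N$ in a symmetric connection matrix. Karandashev, Kryzhanovsky and Litinskii [2] studied the matrix in which every pattern has its own weight:
$$J(r)=\sum_{\mu=1}^M r_\mu\big(x^\mu x^{\mu\top}-I\big).\tag{1}$$
A positive weight counts the presentations of a pattern, and a negative one corresponds to unlearning [3]. We take the patterns to be independent and uniformly random. The bit $(\mu,i)$ is *stable* if $x_i^\mu(Jx^\mu)_i>0$. A pattern is *stored* if all its bits are stable, so that it is a fixed point of the dynamics.

With equal weights, all patterns are stored as long as their number is below about $N/(4\ln N)$ [4]. The familiar value $0.138N$ [5] refers to recall with errors. If all connections may be tuned separately, the error-free capacity is linear in $N$ [6].

In [2] the weights are prescribed in advance, and the resulting memory is smaller than that of the standard model. That paper ends by proposing to raise the weight of any pattern that is not recognized, and it notes that other patterns may then be lost. This leaves open the question suggested by its title: how much can be gained when the weights are chosen in the best possible way?

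We call the first $K$ patterns *targets* and the other $D=M-K$ patterns *background*. Only the targets have to be stored, and the weights may depend on all the patterns. In [2], background patterns act only as noise. However, each of them also supplies an adjustable parameter. Our main result says what these parameters are worth. We write *whp* for "with probability tending to 1 as $N\to\infty$".

**Theorem 1.** *Put $L=\ln\big(N^2/(N+D)\big)$ and suppose $L/\ln\ln N\to\infty$. Fix $\varepsilon\in(0,1)$.*

*(a) If $K\le(1-\varepsilon)N/(2L)$, then whp there are nonnegative weights that store all targets. They can be computed in polynomial time.*

*(b) If $(1+\varepsilon)N/(2L)\le K\le N$, then whp every choice of real weights leaves more than $N+D$ bits of the targets unstable.*

For $D=0$ the capacity is $N/(2\ln N)$. For $D=N^a$ with $1\le a<2$, it exceeds the classical capacity by the factor $2/(2-a)$.

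The second result locates the threshold more finely. Let $\Phi$ be the standard normal distribution function, and put
$$z=\sqrt{\frac{N-1}{K-1}},\qquad V=KN\,\Phi(-z).\tag{2}$$
In the range considered below, $V$ is asymptotic to the number of unstable bits in the standard model.

**Theorem 2.** *Let every target have weight 1, and let the background weights be arbitrary real numbers. Suppose that $K=o(N)$ and that $V/N$ grows faster than every power of $\ln N$. Fix $\varepsilon\in(0,1)$.*

*(a) If $D\ge(e+\varepsilon)V$, then whp some background weights store all targets.*

*(b) If $D\le(e-\varepsilon)V$, and $N^2/V$ also grows faster than every power of $\ln N$, then whp no background weights do so.*

Where both parts apply, the critical load is therefore given by
$$N/K=2L-3\ln(2L)+2-\ln(2\pi)+o(1).$$

Part (a) also reaches linear load. For each $\varepsilon$ and each sufficiently small fixed $\alpha>0$, a background of $(e+\varepsilon)\,\alpha\,\Phi(-\alpha^{-1/2})N^2$ patterns suffices to store $\alpha N$ targets, with probability at least $1-\varepsilon$ for large $N$. Otherwise a sequence with $K/N\to0$ slowly enough would contradict (a).

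Section II collects facts about the standard model. Section III constructs the weights of Theorem 1(a). Section IV treats arbitrary weights and proves Theorem 1(b). Section V proves Theorem 2.

Prescribed weights were studied before [2], for example in [7, 8]. Recent exact results concern either Hebb's rule itself [9] or linear associative memories in which the whole matrix is optimized [10, 11]. We know of no earlier sharp capacity for (1) with optimized weights.

The Gaussian problem in Section V is related to Cover's problem [12] and to its version with a signal, solved by Candès and Sur [13]. We treat it with Gordon's inequality [14, 15]. Universality theorems for such convex problems appear in [16–18]. We need one for rank-one sign matrices, with far fewer variables than constraints. Its proof uses the leave-one-out method [19] and losses of the kind introduced in [20].

## II. Stabilities and the Standard Hopfield Model

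**1. Notation and tools.** Put $\ell=\ln N$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The operations $u_\pm=\max(\pm u,0)$ and vector inequalities are understood coordinatewise. Constants $c,C>0$ do not depend on $N$, and $\tilde O$ hides a fixed power of $\ell$. An event is *overwhelming* if its failure probability decays faster than every power of $N$.

If $K\le N/(5\ell)$, Hoeffding's inequality shows that the standard model stores all targets whp. We may therefore work under the standing assumption
$$N/(5\ell)\le K=o(N),\qquad D\le N^2.\tag{3}$$
Larger $K$ in Theorem 1(b) is reduced to this case at the end of Section IV.

We use the Hoeffding, Bernstein, Hanson–Wright, Efron–Stein, matrix Chernoff and Vapnik–Chervonenkis inequalities [21–23], together with the following facts.

**(T1)** [21] A $p\times q$ random sign matrix $X$ satisfies $\|X\|\le C(\sqrt p+\sqrt q+u)$ with probability at least $1-2e^{-u^2}$. If $p\le q$, then $\|XX^\top-qI\|\le C\sqrt{pq}$ with probability at least $1-2e^{-p}$.

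**(T2)** (Talagrand; see [22].) If $f\ge0$ is a convex $a$-Lipschitz function of independent signs, then
$$\mathbf P\big(|f-(\mathbf Ef^2)^{1/2}|\ge u\big)\le Ce^{-cu^2/a^2}.$$

**(T3)** Let $\zeta$ be a linear combination of independent signs with variance 1. Then $\mathbf P(\zeta\le-u)\le C\Phi(-u)$ for all $u$ [24]. If its coefficients are at most $N^{-1/3}$ in modulus, then $\mathbf P(\zeta\le-u)=(1+o(1))\Phi(-u)$ uniformly for $0\le u\le\ell$ [25].

**(T4)** (Gordon [14]; see [15].) Let $G_0$ be a standard Gaussian matrix, and let $g_0,\gamma$ be independent standard Gaussian vectors. Let $u(a)$, $v(b)$ and $\psi(a,b)$ be continuous functions on compact sets. For every $s$,
$$\mathbf P\Big(\min_a\max_b\,[v^\top G_0u+\psi]<s\Big)\le2\,\mathbf P\Big(\min_a\max_b\,\big[|u|\langle g_0,v\rangle+|v|\langle\gamma,u\rangle+\psi\big]\le s\Big).$$

**2. The stability map.** Let $X$ be the $K\times N$ matrix of targets. Give the symmetric matrices with zero diagonal the inner product $\langle A,A'\rangle=\sum_{i<j}A_{ij}A'_{ij}$, with norm $|A|$. Define a linear map into $\mathbb R^{K\times N}$ by
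$$(TA)_{\mu i}=x_i^\mu(Ax^\mu)_i/\sqrt N,\qquad \Gamma=TT^*.$$
The targets are stored exactly when $TJ>0$.

A background pattern $y$ contributes the vector $a(y)=T(yy^\top-I)$. Since the products $y_iy_j$, $i<j$, are orthonormal, $a(y)$ has mean zero and covariance $\Gamma$, given $X$.

**Lemma 1.** *Let $\delta_N\to0$. The following statements hold whp.*

*(a) $\|\Gamma\|\le3$.*

*(b) For every $b\in\mathbb R^{K\times N}$ there is an $A$ with $b+TA\ge0$ and $|A|\le2|b_-|$.*

*(c) $|\Gamma\lambda-\lambda|=o(|\lambda|)$, uniformly over all $\lambda$ with at most $\delta_NN$ nonzero entries in each row.*

*Proof.* Put $\Lambda_{\mu i}=\lambda_{\mu i}x_i^\mu$ and $W=\Lambda^\top X/\sqrt N$. Then $T^*\lambda=W+W^\top-2\operatorname{diag}W$. Hence the entrywise product of $X$ and $\Gamma\lambda$ equals
$$\frac{XX^\top}{N}\Lambda+\frac{X\Lambda^\top X}{N}-\frac{2X\operatorname{diag}W}{\sqrt N}.\tag{4}$$
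By (T1), $\|XX^\top/N-I\|=o(1)$. By Cauchy–Schwarz, the last term has Frobenius norm at most $2(K/N)|\lambda|$. This gives (a).

By (T1) and a union bound, every set of at most $\delta_NN$ columns of $X$ forms a matrix of norm $o(\sqrt N)$. So in case (c) we have $\|X\Lambda^\top\|_F=o(\sqrt N|\lambda|)$, and (4) gives (c).

For (b), fix $\mu$ and a unit vector $(v_\nu)_{\nu\ne\mu}$. The quantity
$$\sum_i\Big(\sum_{\nu\ne\mu}v_\nu x_i^\nu x_i^\mu\Big)_+^2$$
is a sum of independent subexponential variables with total mean $N/2$. Bernstein's inequality and a net of size $e^{CK}$ show that whp it is at most $0.6N$ for all $\mu$ and $v$.

Put $Y=X\Lambda^\top$. For $\lambda\ge0$, the last bound implies $\sum_{\nu\ne\mu}Y_{\nu\mu}^2\le0.6N\sum_i\lambda_{\mu i}^2$ for each $\mu$. Therefore $\operatorname{Tr}Y^2\ge-0.6N|\lambda|^2$. Pairing (4) with $\Lambda$, we obtain
$$|T^*\lambda|^2=(1+o(1))|\lambda|^2+\operatorname{Tr}Y^2/N\ge|\lambda|^2/4\qquad(\lambda\ge0).\tag{5}$$
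If (b) failed, separation from the nonnegative orthant would give $\lambda\ge0$ with $\langle\lambda,b\rangle+2|b_-||T^*\lambda|<0$. This contradicts (5). ∎

**3. The standard Hopfield model.** Give every target the weight $r_0=\sqrt N/(K-1)$ and every background pattern the weight zero. Denote the resulting vector $TJ$ by $t$. For each bit $\omega=(\mu,i)$,
$$t_\omega=z(z+\zeta_\omega),$$
where $\zeta_\omega$ is the standardized sum of the independent signs $x_i^\mu x_i^\kappa x_l^\kappa x_l^\mu$ over targets $\kappa\ne\mu$ and neurons $l\ne i$.

**Lemma 2.** *(a) $\mathbf E|(t-1)_-|^2\le CV$.*

*(b) Suppose $V/N\to\infty$. Given $X$, let $g$ be a centered Gaussian vector with covariance $\Gamma$. For fixed real $\theta$, uniformly in $0\le\rho\le4$,*
$$|(t-\theta+\rho g)_-|^2/V\to2e^{\theta+\rho^2/2}\quad\text{in probability}.\tag{6}$$
*Whp all these vectors $(t-\theta+\rho g)_-$ have at most $CN/z^2$ nonzero entries in each row.*

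*Proof.* Let $n(u)$ count the bits with $t_\omega\le u$. By (T3) and the log-concavity of $\Phi$,
$$\mathbf En(u)\le CV\max(e^u,e^{2u}).\tag{7}$$
This proves (a). For fixed $u$, (T3) also gives $\mathbf En(u)=(1+o(1))Ve^u$.

We next bound the second moment of $n(u)$. Pairs of bits that share a row or a column contribute at most $2N\,\mathbf En(u)=o(V^2)$.

For bits $(\mu,i)$ and $(\nu,j)$ that share neither, condition on rows $\mu,\nu$ and columns $i,j$ of $X$. With overwhelming probability, the terms fixed by this conditioning change the two values of $t$ by $O(\ell\sqrt N/K)=o(1)$. The remaining terms are two signed sums of the same $(K-2)(N-2)$ independent signs. Their coefficient arrays have inner product
$$\pm\Big(\sum_{\kappa\ne\mu,\nu}x_i^\kappa x_j^\kappa\Big)\Big(\sum_{l\ne i,j}x_l^\mu x_l^\nu\Big),$$
which is $O(\ell^2N)$ with overwhelming probability.

The two sums thus have the form $P+Q$ and $P-Q$. Here $P$ and $Q$ are independent simple random walks whose lengths have ratio $1+O(\ell^3/N)$. The de Moivre–Laplace theorem holds for these walks with relative error $o(1)$ up to $\ell$ standard deviations. It shows that the two events are asymptotically independent. Hence $n(u)/V\to e^u$ in $L^2$.

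Each $g_\omega$ has variance $1-1/N$. By (7) and dominated convergence, with $\xi$ standard normal,
$$\frac1V\mathbf E_g|(t-\theta+\rho g)_-|^2\to\int e^u\,\mathbf E(u-\theta+\rho\xi)_-^2\,du=2e^{\theta+\rho^2/2}.$$
By Gaussian concentration and Lemma 1(a), the norm $|(t-\theta+\rho g)_-|$ fluctuates by $O(1)$ given $X$. This proves (6) for each $\rho$. Uniformity follows because the norm is convex in $\rho$.

Finally, (T1) gives $\sum_i\zeta_{\mu i}^2\le CN$ for all $\mu$, and $\|\Gamma\|\le3$ gives $\sum_ig_{\mu i}^2\le CN$ for all $\mu$, whp. A negative entry of $t-\theta+\rho g$ requires $\zeta_\omega<-z/2$ or $g_\omega<-z$. This proves the last claim. ∎

## III. Weights That Store the Targets

**1. No background patterns.** First we raise the weights of the weak patterns, as proposed in [2].

**Lemma 3.** *If $K\le(1-\varepsilon)N/(2\ell)$, then whp explicit target weights in $[1,3]$ store all targets, with no background patterns.*

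*Proof.* For targets $\mu,\nu$ put
$$m^{(i)}_{\nu\mu}=\sum_{j\ne i}x_j^\nu x_j^\mu,\qquad n_{\mu i}=\frac{x_i^\mu}N\sum_{\nu\ne\mu}x_i^\nu m^{(i)}_{\nu\mu},\qquad q_{\mu i}=\big(|n_{\mu i}|-1+\varepsilon/8\big)_+ .$$
Take $r_\mu=1+\max_iq_{\mu i}$. Then $r_\mu+n_{\mu i}\ge\varepsilon/8$. By Hoeffding's inequality, whp all $|n_{\mu i}|\le2$, so $r_\mu\le3$. It remains to show that, uniformly in $\mu$ and $i$,
$$\frac1N\sum_{\nu\ne\mu}(r_\nu-1)x_i^\nu m^{(i)}_{\nu\mu}=o(1).\tag{8}$$

Hoeffding's inequality gives $\mathbf P(|n_{\mu i}|>1-\varepsilon/4)\le2N^{-1-\varepsilon/2}$. So whp the set $Z$ of targets that have such a bit satisfies $|Z|\le N^{1-\varepsilon/4}$.

Next fix $i$ and condition on all other columns of $X$. The function
$$f_i=\Big(\sum_\mu\big(|n_{\mu i}|-1+\varepsilon/4\big)_+^2\Big)^{1/2}$$
is convex in column $i$. With overwhelming probability it is 1-Lipschitz by (T1), and every $n_{\mu i}$ has conditional variance $(1+o(1))K/N$ by Bernstein's inequality. In that case the conditional mean of $f_i^2$ is at most 1, and (T2) gives $f_i\le\ell$ with overwhelming probability. Consequently $\sum_\nu q_{\nu i}\le C\ell^2$ for all $i$, whp.

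Let $r^{(i)}$ be the weights computed after deleting neuron $i$, keeping the factor $1/N$. Whp the deletion changes each $n_{\nu j}$, $j\ne i$, by at most $\ell/\sqrt N$, and $|m^{(i)}_{\nu\mu}|\le\ell\sqrt N$ whenever $\nu\neq\mu$. Thus $r_\nu=r^{(i)}_\nu=1$ outside $Z$, while
$$|r_\nu-r_\nu^{(i)}|\le\ell/\sqrt N+q_{\nu i}\qquad(\nu\in Z).$$
Replacing $r$ by $r^{(i)}$ in (8) therefore costs at most $\ell^2|Z|/N+C\ell^3/\sqrt N=o(1)$.

After this replacement, the coefficients of the signs $x_i^\nu$ are independent of column $i$. Their Euclidean norm is at most $3\ell\sqrt{|Z|/N}$. Hoeffding's inequality now gives (8). ∎

**2. Background patterns.** Any small matrix can be imitated by a weighted sample of random patterns. This is an instance of Maurey's empirical method.

**Lemma 4.** *Fix $X$ and $A$, and let $y^1,\dots,y^D$ be fresh random patterns, with $1\le D\le N^2$. Put*
$$w_\nu=\frac{\langle A,y^\nu y^{\nu\top}-I\rangle+\ell^2|A|}{D}.$$
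*With overwhelming probability all $w_\nu$ are nonnegative, and every coordinate of $\sum_\nu w_\nu a(y^\nu)-TA$ has modulus at most $C\ell^4|A|/\sqrt D$.*

*Proof.* The sum has mean $TA$, by orthonormality of the products $y_iy_j$. By the Hanson–Wright and Hoeffding inequalities, the bounds $|\langle A,yy^\top-I\rangle|\le\ell^2|A|$ and $|a(y)_\omega|\le\ell$ hold with overwhelming probability. The first gives nonnegativity. Truncating the summands on these events changes the mean by less than $|A|/N$. Apply Hoeffding's inequality to the truncated sum. ∎

**3. Proof of Theorem 1(a).** If $K\le(1-\varepsilon/2)N/(2\ell)$, use Lemma 3.

Otherwise $L\le(1-\varepsilon/2)\ell$, so that $D\ge N^2e^{-L}/2$. Since $z^2\ge N/K$,
$$V\le N^2e^{-L/(1-\varepsilon)}\le2De^{-\varepsilon L}\le D\ell^{-10}.$$
Lemmas 1(b) and 2(a) give, whp, a matrix $A$ with $t+TA\ge1$ and $|A|^2\le\ell V$. It can be found by convex quadratic programming.

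Give the targets the weight $r_0$ and the background patterns the weights of Lemma 4. Every coordinate of $TJ$ is then at least $1-o(1)$. ∎

## IV. Arbitrary Weights

We now show that no choice of weights does better. A direct union bound over weights fails, because a few very heavy patterns destroy concentration. We first separate the heavy patterns and show that they do not help. Then we treat the remaining weights.

**Proposition 5.** *Assume (3) and $L/\ln\ell\to\infty$, and fix $\eta\in(0,1/10)$. Whp the following holds for every $r\in\mathbb R^M$ that leaves at most $N+D$ bits of the targets unstable. If $r_*$ is the $\lceil\eta K\rceil$-th smallest of $|r_1|,\dots,|r_K|$, then*
$$N\ge(1-2\eta)^3\,2LK,\qquad |r|\le C\ell\sqrt N\,r_*.\tag{9}$$

**1. Typical properties of the patterns.** Put $h=\lfloor N/\ell^2\rfloor$ and $k=\lfloor N/\ell^4\rfloor$. Let $\Omega$ contain each neuron independently with probability $\ell^{-7}$, independently of the patterns. Write $m_{\nu\mu}=\sum_{j\notin\Omega}x_j^\nu x_j^\mu$. The following properties hold whp.

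**(R1)** For $\nu\ne\mu$ we have $|m_{\nu\mu}|\le\ell\sqrt N$. For each $\nu$, at most $\eta K/4$ targets $\mu$ satisfy $|\langle x^\nu,x^\mu\rangle|\le\eta\sqrt N/8$. Both statements follow from Hoeffding's inequality, with the central limit theorem for the second.

**(R2)** $\|XX^\top-NI\|\le C\sqrt{KN}$, and any $k$ patterns form a matrix of norm at most $C\sqrt N$. This is (T1) with a union bound.

**(R3)** $\|J(r)\|_F^2\le C\ell N^2|r|^2$ for all $r$. This is the matrix Chernoff bound for the $M$ independent isotropic vectors $(x_i^\nu x_j^\nu)_{i<j}$.

**(R4)** For each set $H$ of at most $h$ patterns, each target $\mu\notin H$ and each $v\in\mathbb R^H$, at least $N/16$ neurons $i$ satisfy
$$x_i^\mu\sum_{\nu\in H}v_\nu x_i^\nu\le-|v|/2.$$
Indeed, the Paley–Zygmund inequality gives probability at least $3/32$ for one neuron. For fixed $H$ and $\mu$, the Vapnik–Chervonenkis inequality for halfspaces bounds the failure probability by $(CN)^{h+1}e^{-cN}$. There are only $e^{o(N)}$ choices of $H$ and $\mu$.

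**(R5)** For each set $E$ of $k$ patterns and each disjoint set $S'$ of at least $K/\ell$ targets,
$$\sum_{\nu\in E,\ \mu\in S'}m_{\nu\mu}^2\ge(1-\eta)Nk|S'|.$$
Given $\Omega$ and the patterns in $S'$, the Hanson–Wright inequality and (R2) bound the failure probability by $e^{-ck|S'|}$. There are $e^{o(N)}$ choices of the two sets.

**2. Heavy patterns do not help.** Let $r$ be as in the proposition, chosen as a function of the patterns alone. Let $S$ consist of the $\lceil\eta K\rceil$ targets with the smallest $|r_\mu|$. Take any set $H$ of at most $h$ patterns outside $S$, and let $R$ be the complement of $H\cup S$. Subscripts denote restriction to a set of patterns. Put $s=|r_R|$. Since $h=o(K)$,
$$s^2\ge(1-2\eta)Kr_*^2.\tag{10}$$

For $\mu\in S$ and $\nu\in H$, set $v_\nu=r_\nu\langle x^\nu,x^\mu\rangle$. By (R1) and Markov's inequality, $|v|\ge\eta\sqrt N|r_H|/12$ for at least half of the $\mu\in S$. Moreover,
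$$\sqrt N\,(TJ_H)_{\mu i}=x_i^\mu\sum_{\nu\in H}v_\nu x_i^\nu-\sum_{\nu\in H}r_\nu,$$
and the last sum has modulus at most $\sqrt h\,|r_H|$. So (R4) gives $(TJ_H)_{\mu i}\le-c|r_H|$ for at least $|S|N/32$ bits in the rows $S$.

The patterns in $S$ themselves contribute
$$\sqrt N\,(TJ_S)_{\mu i}=Nr_\mu+x_i^\mu\big[(X_SX_S^\top-NI)\operatorname{diag}(r_S)X_S\big]_{\mu i}-\sum_{\nu\in S}r_\nu .$$
By (R2), the middle term has mean square at most $CKNr_*^2$ over the bits. The last term has modulus at most $Kr_*$. Hence $(TJ_S)_{\mu i}\le(1+o(1))\sqrt N\,r_*$ for all but $|S|N/64$ bits.

There are only $N+D=o(|S|N)$ unstable bits. So at least $|S|N/100$ *stable* bits in the rows $S$ satisfy
$$(TJ_{H\cup S})_{\mu i}\le(1+o(1))\sqrt N\,r_*-c|r_H|.\tag{11}$$
By (R2) and (R3), $|TJ_R|^2\le C\ell N^2s^2$. Thus $(TJ_R)_{\mu i}\le C\ell s$ at one of these bits. Stability of that bit, together with (10) and (11), gives
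$$|r_H|\le C\ell s.\tag{12}$$
In particular $s>0$, since otherwise $r=0$ and no bit is stable.

We now choose $H$. Start with the empty set. As long as some $\nu\in R$ has $r_\nu^2>s^2/k$, move it to $H$. Each move multiplies $s^2$ by less than $1-1/k$. After $h$ moves, $s^2$ would have fallen by a factor of at least $e^{\ell^2/2}$, contradicting (12). So the process stops earlier. After rescaling $r$, we have
$$s=1,\qquad r_\nu^2\le1/k\quad(\nu\in R).\tag{13}$$

**3. The remaining patterns make bits unstable.** We claim that, whp,
$$\sqrt N\,r_*\ge(1-2\eta)\sqrt{2L}.\tag{14}$$
Together with (10) and (12), this proves (9).

Suppose that (14) fails, and put $\tau=(1-3\eta/2)\sqrt{2L}$. Let $U$ be the set of stable bits in the rows $S$ at which $TJ_{H\cup S}\le\tau$. By (11), $|U|\ge|S|N/100$. On $U$ we have $TJ_R>-\tau$.

*Removing the connections inside $\Omega$.* Call a row of $J_R$ regular if its squared norm is at most $\ell^2N$. By (R3), only $O(N/\ell)$ rows are irregular. Call an entry large if its modulus exceeds $\sqrt N/\ell^2$. A regular row has at most $\ell^6$ large entries.

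Let $\Omega'$ consist of those $i\in\Omega$ whose row is regular and has no large entry in a column of $\Omega$. The expected size of $\Omega\setminus\Omega'$ is $O(N\ell^{-8})$. Hence, whp over $\Omega$, the set $U'=U\cap(S\times\Omega')$ satisfies
$$|U'|\ge cKN\ell^{-7}.\tag{15}$$

In a regular row $i$, consider $\sum_j(\mathbf 1_{j\in\Omega}-\ell^{-7})(J_R)_{ij}x_j^\mu$. The entries that are not large contribute variance at most $N\ell^{-5}$. By Bernstein's inequality their sum has modulus at most $\sqrt N/2$ with overwhelming probability. If $i\in\Omega'$, the large entries contribute at most $\sqrt N\ell^{-3}$. Therefore, on $U'$,
$$Y_{\mu i}:=\frac{x_i^\mu}{\sqrt N}\sum_{\nu\in R}r_\nu m_{\nu\mu}x_i^\nu\ \ge\ (1-\ell^{-7})(TJ_R)_{\mu i}-1\ \ge\ -\tau-1 .$$
Replace $r_R$ by the nearest point of a fixed $N^{-2}$-net of the set (13). Then
$$Y\ge-\tau-2\quad\text{on }U'.\tag{16}$$

*The probability of (16).* Fix $\Omega$, $H$ and $S$. Condition on all pattern entries except the $x_i^\nu$ with $\nu\in R$ and $i\in\Omega$. Fix a net point $r_R$ and a set $U'\subset S\times\Omega$ satisfying (15). Then $Y$ is linear in the remaining signs. The consequences of (R1), (R2) and (R5) used below concern only the conditioned entries.

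By (13), the vector $(r_\nu^2)_{\nu\in R}$ is a convex combination of uniform distributions on sets of size $k$. So (R5) implies that $Y_{\mu i}$ has variance at least $1-\eta$, except in at most $K/\ell$ rows. These rows contain a vanishing fraction of $U'$. By (R1), the coefficients of $Y_{\mu i}$ are $O(\ell^3/\sqrt N)$. In the other rows, (T3) therefore gives
$$\mathbf P(Y_{\mu i}\le-\tau-3)\ge e^{-(1-\eta)L}.$$

Let $f$ be the Euclidean norm of $(Y+\tau+2)_-$ on $U'$. It is convex, and $\mathbf Ef^2\ge|U'|e^{-(1-\eta)L}/2$. By (R2) and the same convex combination, the square of its Lipschitz constant is at most
$$\frac1N\big\|(r_\nu m_{\nu\mu})_{\nu\in R,\,\mu\in S}\big\|^2\le\frac{CN}k\le C\ell^4.$$
Event (16) says that $f=0$. By (T2) and (15), its probability is at most
$$C\exp\big(-cN^2\ell^{-12}e^{-(1-\eta)L}\big)=C\exp\big(-c(N+D)\,\ell^{-12}e^{\eta L}\big).\tag{17}$$

*The union bound.* The sets $H$, $S$ and $\Omega'$ can be chosen in $e^{O(N)}$ ways. The net has $N^{CM}$ points. The set of unstable bits can be chosen in at most $N^{C(N+D)}$ ways.

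Given the conditioned entries, the set $\{TJ_{H\cup S}\le\tau\}$ is determined by the position of $r_{H\cup S}$ relative to at most $N^2$ hyperplanes, in dimension at most $N$. It thus takes at most $N^{CN}$ values.

The total number of choices is at most $\exp(C(N+D)\ell)$. Since $e^{\eta L}$ exceeds every power of $\ell$, the sum of (17) over these choices tends to zero. This proves (14) and Proposition 5. ∎

**4. Proof of Theorem 1(b).** Keep $\lceil(1+\varepsilon)N/(2L)\rceil$ targets and regard the others as background. This lowers $L$ by at most $\ln2$, and (3) now holds. For small $\eta$, the first inequality in (9) is false. Hence whp no weights leave at most $N+D$ bits unstable. ∎

## V. The Price of One Unstable Bit

We now assume the hypotheses of Theorem 2 and rescale the common target weight to $r_0$. Let $G$ be the matrix with columns $a(y^1),\dots,a(y^D)$, where the $y^\nu$ are the background patterns. The question is whether $t+Gw>0$ has a solution $w\in\mathbb R^D$. Extra patterns can be given weight zero, so we may assume that $D$ is of order $V$.

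**1. Gaussian columns.** Let $\hat G=\Gamma^{1/2}G_0$, where $G_0$ is a standard Gaussian matrix with $D$ columns.

**Lemma 6.** *For each $\varepsilon\in(0,1)$ there is a $\theta>0$ with the following properties.*

*(a) If $D\ge(e+\varepsilon)V$, then whp $t+\hat Gw\ge2\theta$ for some $w$ with $|w|^2\le2$.*

*(b) If $D\le(e-\varepsilon)V$, then whp $|(t+\theta+\hat Gw)_-|^2\ge cV$ for all $w$.*

*Proof.* (a) By the minimax theorem, it suffices to show that
$$\min_\lambda\ \max_{|w|^2\le2}\ \langle\lambda,t-2\theta+\hat Gw\rangle\ge0,$$
where $\lambda$ ranges over the probability simplex. Apply (T4), and choose $w=\sqrt2\,\gamma/|\gamma|$ in the comparison problem, where $\gamma\in\mathbb R^D$ is standard Gaussian. With $b=t-2\theta+\sqrt2g$, it then suffices to show that whp
$$\langle\lambda,b\rangle+\sqrt2\,|\gamma|\,|T^*\lambda|>0\quad\text{for all such }\lambda.\tag{18}$$

Take $A_1=T^*b_-$. By Lemmas 1(c) and 2(b), $|A_1|=(1+o(1))|b_-|$ and $|(b+TA_1)_-|=o(|b_-|)$. Lemma 1(b) removes the remaining negative part. By (6), we obtain a matrix $A$ with
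$$b+TA\ge0,\qquad|A|^2=(2e^{1+2\theta}+o(1))V.$$
For small $\theta$ this is less than $2|\gamma|^2=(2+o(1))D$. Since $\langle\lambda,b\rangle\ge-|A||T^*\lambda|$, and $T^*\lambda\ne0$ by (5), we get (18).

(b) Put $b_\rho=t+\theta+\rho g$ and $f(\rho)=|(b_\rho)_-|$. We have
$$|(t+\theta+\hat Gw)_-|=\max_{\lambda\ge0,\ |\lambda|\le1}-\langle\lambda,t+\theta+\hat Gw\rangle .$$
Apply (T4) with $w$ in an arbitrarily large ball. When $|w|=\rho$, choose $\lambda=(b_\rho)_-/f(\rho)$. It suffices to show that whp
$$f(\rho)-\rho\,|\gamma|\,|T^*\lambda|\ge c\sqrt V\quad\text{for all }\rho\ge0.\tag{19}$$

For $\rho\le4$, Lemmas 1(c) and 2(b) give $|T^*\lambda|=1+o(1)$. The left side of (19) is then at least
$$\sqrt V\Big(\sqrt2\,e^{-\theta/2+\rho^2/4}-\rho\sqrt{e-\varepsilon}-o(1)\Big).$$
Since $2e^{\rho^2/2}\ge e\rho^2$, this exceeds $c\sqrt V$ when $\theta$ is small.

For $\rho>4$, convexity gives
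$$f(\rho)\ge f(0)+\rho\,\frac{f(4)-f(0)}4\ge f(0)+10\rho\sqrt V.$$
On the other hand, $|\gamma||T^*\lambda|\le3\sqrt V$ by Lemma 1(a). So (19) holds here too. ∎

**Note.** The proof shows where the constant $e$ comes from. Background weights of norm $\rho$ add noise that raises the total squared deficit of the bits to $2Ve^{\rho^2/2}$. The same weights can repair a squared deficit of $\rho^2D$. The best balance is at $\rho^2=2$, where $D=eV$.

**2. Binary patterns behave like Gaussian columns.** Put $B=\ell^{10}$ and $\beta=\ell^2$. Define a convex loss $\varphi$ by
$$\varphi''(u)=\frac B{1+e^{\beta u}},\qquad\varphi(+\infty)=\varphi'(+\infty)=0.$$
It satisfies $0<\varphi''\le B$, $|\varphi'''|\le\beta\varphi''$ and $\varphi'^2\le2B\varphi$. In addition,
$$Bu_-^2/4\le\varphi(u)\le B(1+u_-)^2,\qquad\varphi(u)\le Be^{-\beta u}\ \text{ for }u\ge0.\tag{20}$$
Let $b=t+\theta$ or $b=t-\theta$, and put
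$$F(G)=\min_w\Big[\sum_\omega\varphi\big((b+Gw)_\omega\big)+\frac D2|w|^2\Big].$$

**Lemma 7.** *$F(G)-F(\hat G)=o(V)$ in probability.*

*Proof.* Condition on $X$. By Lemmas 1 and 2 and by (20), we may assume that $\|\Gamma\|\le3$ and $\sum_\omega\varphi(b_\omega)\le CBV$. Then $0\le F\le CBV$ for every choice of columns.

We replace the columns one at a time. Let $G'$ consist of $D-1$ independent columns, each of either type. Let $F'$ be the minimum with these columns only, attained at $w'$. Put
$$u=b+G'w',\qquad p=\varphi'(u),\qquad\Delta=\operatorname{diag}\varphi''(u).$$
Then $|p|^2\le2BF'=\tilde O(D)$.

Add a column $a$ of either type with weight $s$, and change $w'$ by $v$. The argument of $\varphi$ changes by $d=sa+G'v$. Since $w'$ is stationary, the second-order expansion of the change in the objective is
$$s\langle a,p\rangle+\tfrac12d^\top\Delta d+\tfrac D2\big(s^2+|v|^2\big).\tag{21}$$
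Put
$$\Pi=G'(DI+G'^\top\Delta G')^{-1}G'^\top\Delta,\qquad Q=\Delta(I-\Pi).$$
The matrix $Q$ is symmetric and $0\preceq Q\preceq BI$. At the minimizer of (21),
$$s=-\frac{\langle a,p\rangle}{D+a^\top Qa},\qquad d=s(I-\Pi)a,\qquad d^\top\Delta d\le\frac{\langle a,p\rangle^2}D,$$
and the minimum value is $s\langle a,p\rangle/2$.

With overwhelming probability, every row of $G'$ has norm at most $\ell\sqrt D$. Also
$$\big\|(DI+G'^\top\Delta G')^{-1}G'^\top\Delta^{1/2}\big\|\le D^{-1/2}.$$
So every row of $\Pi$ has norm $\tilde O(1)$. For any fixed vector $\lambda$, we have $|\langle a,\lambda\rangle|\le C\ell^2|\lambda|$ with overwhelming probability, by the Hanson–Wright inequality or the Gaussian tail bound. Since $a$ is independent of $p$ and $\Pi$, with overwhelming probability
$$\max_\omega|d_\omega|=\tilde O(D^{-1/2}),\qquad d^\top\Delta d=\tilde O(1).\tag{22}$$

We claim that on this event
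$$F-F'=-\frac{\langle a,p\rangle^2}{2(D+a^\top Qa)}+\tilde O(D^{-1/2}).\tag{23}$$
For the upper bound, evaluate the true objective at the minimizer of (21). The Taylor error is $O(\beta\sum_\omega\Delta_{\omega\omega}|d_\omega|^3)$, which is $\tilde O(D^{-1/2})$ by (22).

For the lower bound, use $|\varphi'''|\le\beta\varphi''$ to find numbers $d'_\omega=d_\omega(1+O(\beta|d_\omega|))$ with
$$\varphi'(u_\omega+d'_\omega)=p_\omega+\Delta_{\omega\omega}d_\omega .$$
In coordinate $\omega$, replace $\varphi$ by its tangent at $u_\omega+d'_\omega$. The resulting convex function lies below the true objective. Its gradient vanishes at the minimizer of (21). Its value there differs from the true objective by $O(\sum_\omega\Delta_{\omega\omega}(d_\omega-d'_\omega)^2)=\tilde O(D^{-1})$. This proves (23).

Next put $\tilde Q=T^*QT$. For a binary column, $a^\top Qa$ is the quadratic form of $\tilde Q$ in the variables $y_iy_j$. Each nonconstant monomial in $y$ arises from at most $2N$ entries of $\tilde Q$. Hence, by Cauchy–Schwarz,
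$$\mathbf E\,a^\top Qa=\operatorname{Tr}\tilde Q,\qquad\operatorname{Var}(a^\top Qa)\le2N\|\tilde Q\|_F^2\le6NB\operatorname{Tr}\tilde Q .$$
The same holds for a Gaussian column. For both types, $\mathbf E\langle a,p\rangle^2=p^\top\Gamma p$ and $\mathbf E\langle a,p\rangle^4\le C|p|^4$. Another application of Cauchy–Schwarz gives
$$\mathbf E_a\frac{\langle a,p\rangle^2}{D+a^\top Qa}=\frac{p^\top\Gamma p}{D+\operatorname{Tr}\tilde Q}+\tilde O\big(\sqrt{N/D}\big).$$

The main term does not depend on the type of $a$. The exceptional events contribute negligibly because $0\le F\le CBV$. Summing over the $D$ replacements, we find
$$\mathbf EF(G)-\mathbf EF(\hat G)=\tilde O\big(\sqrt{ND}\big)=o(V).$$
Finally, (23) and the Efron–Stein inequality show that both variances are $\tilde O(D)$. ∎

**3. Proof of Theorem 2.** (a) Set aside $\lfloor\varepsilon V/3\rfloor$ background patterns, and form $G$ from $D=\lceil(e+\varepsilon/2)V\rceil$ others. Take $b=t-\theta$. Lemma 6(a) and (20) give, whp,
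$$F(\hat G)\le KNBe^{-\beta\theta}+D\le2D.$$
By Lemma 7, $F(G)\le3D$ whp. Hence some $w$ satisfies $|(t-\theta+Gw)_-|^2\le12D/B$.

Lemma 1(b) supplies a matrix $A$ with $t+Gw+TA\ge\theta$ and $|A|^2\le48D/B$. By Lemma 4, the patterns set aside imitate $TA$ with error $O(\ell^4/\sqrt B)=o(1)$ in every coordinate. All bits are then stable.

(b) Take $D=\lfloor(e-\varepsilon)V\rfloor$ and $b=t+\theta$. Lemmas 6(b) and 7, together with (20), give $F(G)\ge cBV$ whp.

Suppose that $t+Gw>0$ for some $w$. The additional hypothesis ensures $L/\ln\ell\to\infty$, so Proposition 5 applies with $r_*=r_0$. Since $\sqrt N\,r_0\le C\ell$, it gives $|w|\le C\ell^2$. Therefore
$$F(G)\le KNBe^{-\beta\theta}+D|w|^2/2\le C\ell^4V.$$
This contradicts $F(G)\ge c\,\ell^{10}V$. ∎

## Conclusions

Optimally chosen weights do improve the Hopfield model, and the size of the improvement is set by the number of patterns shown. Adjusting only the targets' weights doubles the error-free capacity. Beyond that, patterns that need not be remembered can cancel the errors in those that must be. With equal target weights, the rate is one unstable bit for every $e$ background patterns. A background of order $N^2$ gives linear capacity, while $N^{2-\varepsilon}$ patterns cannot remove the logarithm from the capacity.

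Three questions remain open.

1. The impossibility proof loses powers of $\ln N$, so it does not cover $D$ within such a factor of $N^2$.
2. The constant $e$ is proved for equal target weights and signed background weights. For nonnegative background weights the Gaussian calculation suggests $2e$, but we have not proved this.
3. Our results concern exact fixed points and do not determine their basins of attraction.

## References

[1] J. J. Hopfield, Proc. Natl. Acad. Sci. USA 79, 2554 (1982).

[2] I. Karandashev, B. Kryzhanovsky, L. Litinskii, *Weighted patterns as a tool for improving the Hopfield model*, arXiv:1205.0908.

[3] J. J. Hopfield, D. I. Feinstein, R. G. Palmer, Nature 304, 158 (1983).

[4] R. J. McEliece, E. C. Posner, E. R. Rodemich, S. S. Venkatesh, IEEE Trans. Inf. Theory 33, 461 (1987).

[5] D. J. Amit, H. Gutfreund, H. Sompolinsky, Phys. Rev. Lett. 55, 1530 (1985).

[6] E. Gardner, J. Phys. A 21, 257 (1988).

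[7] M. Mézard, J.-P. Nadal, G. Toulouse, J. Physique 47, 1457 (1986).

[8] C. Marzban, R. Viswanathan, *Stochastic neural networks with the weighted Hebb rule*, arXiv:cond-mat/9308005.

[9] A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, J.-C. Mourrat, *Free energy of the Hopfield model*, arXiv:2611.03306.

[10] N. Barnfield, J. Kim, E. Nichani, J. D. Lee, Y. M. Lu, *Sharp capacity thresholds in linear associative memory: from top-1 retrieval to tail-average learning*, arXiv:2605.05189.

[11] A. Giorlandino, S. Goldt, A. Maillard, *Factual recall in linear associative memories: sharp asymptotics and mechanistic insights*, arXiv:2605.10795.

[12] T. M. Cover, IEEE Trans. Electron. Comput. 14, 326 (1965).

[13] E. J. Candès, P. Sur, Ann. Statist. 48, 27 (2020).

[14] Y. Gordon, Israel J. Math. 50, 265 (1985).

[15] C. Thrampoulidis, S. Oymak, B. Hassibi, *Regularized linear regression: a precise analysis of the estimation error*, COLT (2015).

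[16] S. Oymak, J. A. Tropp, Inf. Inference 7, 337 (2018).

[17] A. Montanari, B. Saeed, *Universality of empirical risk minimization*, COLT (2022).

[18] A. S. Bandeira, A. Maillard, *Exact threshold for approximate ellipsoid fitting of random points*, arXiv:2310.05787.

[19] N. El Karoui, Probab. Theory Relat. Fields 170, 95 (2018).

[20] F. Bach, Electron. J. Stat. 4, 384 (2010).

[21] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press (2018).

[22] S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities*, Oxford University Press (2013).

[23] J. A. Tropp, Found. Comput. Math. 12, 389 (2012).

[24] I. Pinelis, Ann. Statist. 22, 357 (1994).

[25] W. Feller, Trans. Amer. Math. Soc. 54, 361 (1943).
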